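# Can gradient estimation make a black-box attack exponentially slower?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decision-based attacks `SurFree` and `CGBA` run the same search along a circle. The first draws the plane of this circle at random, whereas the second aligns it with an estimated gradient. Gesny, Giboulot and Furon showed that the estimation pays for itself when the decision boundary is a hyperplane. This paper asks whether it is at least harmless when the adversarial region is convex. The answer is no, even if the estimation queries are free. We build a multi-class linear classifier in dimension $D$ on which `SurFree` gets within a factor $1+\varepsilon$ of the optimal distortion in $O(D\log(1/\varepsilon))$ iterations, as on a hyperplane. From the same starting point, `CGBA` with $D^{2/3}$ or more estimation queries per iteration makes almost no progress during $2^{\lfloor D^{1/12}\rfloor}$ iterations. A polylogarithmic estimation budget can already cause a superpolynomial slowdown. The proof views `CGBA` as a noisy billiard and forces it to execute a recursive program.**

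***Index Terms*—Adversarial examples, black-box, lower bounds, billiards**

## I. Introduction

A decision-based attack sees only the class predicted for each of its queries. It starts from a heavily distorted adversarial example and brings it gradually closer to the original input. Its designer must decide whether to spend queries on the normal vector of the decision boundary.

The pair `SurFree` [2] and `CGBA` [3] isolates this decision, because the two attacks differ only in how they choose a search direction. Gesny, Giboulot and Furon [1] compare them on a hyperplane. There, a more accurate normal always gives a better iteration on average, and the only issue is its price in queries.

Suppose now that this price is waived. Can an accurate gradient be worse than no gradient? On an arbitrary region it might lead to a poor local minimum, so we restrict the question to convex adversarial regions. These have a single local minimum. They include the simplest case beyond the hyperplane: a targeted attack against a linear classifier with more than two classes.

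This paper shows that the gradient can be exponentially worse in that very case. For every large $m$, we give a polyhedron with fewer than $16m^2$ facets on which `SurFree` converges at its usual rate, up to a constant, while `CGBA` stalls for $2^m$ iterations under every schedule with at least $m^8$ estimation queries per iteration (Prop. 5). A variant holds under random initialization (Prop. 6). Complete proofs are in the appendix.

## II. Related Work

### A. Black-Box Attack Literature

Oracle attacks on watermark detectors already came with gradient estimation [4] or without it [5]. Their descendants for classifiers include HopSkipJump [6] and `GeoDA` [7], whose convergence analyses assume a smooth boundary. For a convex adversarial region, cutting-plane methods need only polynomially many queries [8]. The obstacle exhibited here therefore lies in the algorithm and not in the problem.

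The authors of `SurFree` discuss smooth convex boundaries and leave the comparison with gradient methods open [2, Sec. 4.3]. The authors of `CGBA` observe that their attack loses efficiency when the curvature is high, and propose a variant for that case [3]. Later works adapt the circular search to the curvature [9] or to a latent space [10]. The closest work is [1]. With $k\ge 2$ queries per search, its analysis finds that $\lceil \pi k/(2k-\pi)\rceil$ estimation queries make `CGBA` the better attack on a hyperplane. We know of no earlier superpolynomial lower bound for `CGBA`.

### B. Optimization and Billiard Literature

Steepest descent with exact line search can jam on a nonsmooth convex function [11]. The circular search behaves differently, because it decreases the squared distortion by the squared length of the step. The same law governs Itoh–Abe methods, which reach stationary points of nonsmooth functions when their directions are random [12]. Exponential gaps between gradient descent and its perturbed version are known for nonconvex functions [13]. Our example is convex, and it survives the noise of the estimator.

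A billiard whose ball always leaves along the normal is called a slap map [14], [15]. Escape times from polyhedral cones under related reflection laws are studied in [16]. We borrow from Klee and Minty [17] the idea of a polyhedron in which each level forces two traversals of the next one. The new ingredient is a mechanism that erases the noise before the trajectory moves to a finer scale.

## III. Problem Statement and Main Bricks

### A. Problem statement

We follow the notation of [1]. The original input is $\mathbf x_o\in\mathbb R^D$. The adversarial region $\mathcal O$ is a closed convex polyhedron, and its closest point $\mathbf x^*$ to $\mathbf x_o$ is at distance $d^\star$. The problem is scale invariant, so we ignore the bounds on pixel values.

A polyhedron $\{L_1\ge0,\dots,L_N\ge0\}$ is the region of the first class of the linear classifier with scores $0,-L_1,\dots,-L_N$. We call it *front-facing* if $\mathbf x_o$ violates all its constraints. Every boundary point is then the first adversarial point on its ray from $\mathbf x_o$, so a binary search towards $\mathbf x_o$ cannot improve it.

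### B. The circular search

Let $\mathbf x_a(i)\in\partial\mathcal O$ be the current point, $d(i)$ its distortion, and $\mathbf u(i)=(\mathbf x_a(i)-\mathbf x_o)/d(i)$. Given $\mathbf G\perp\mathbf u$, the circle with diameter $[\mathbf x_o,\mathbf x_a]$ and tangent $\mathbf G$ at $\mathbf x_a$ is

$$\mathbf x(\sigma)=\mathbf x_o+\frac{\mathbf x_a-\mathbf x_o+\sigma\mathbf G}{1+\mu\sigma^2},\qquad \mu=\frac{\|\mathbf G\|^2}{d^2}.\tag{1}$$

This point has distortion $d/\sqrt{1+\mu\sigma^2}$. An iteration follows the circle on its adversarial side until it meets $\partial\mathcal O$ again, which gives $\mathbf x_a(i+1)$. If neither side is adversarial, the point stays put. As in [1], the search is exact and is charged $k$ queries.

In a front-facing polyhedron, each constraint is a strictly concave quadratic inequality in $\sigma$. The adversarial part of the circle is then a single arc, and $\mathbf x_a(i+1)$ is almost surely its best point.

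`SurFree` takes for $\mathbf G$ a uniform unit vector $\mathbf v\perp\mathbf u$, drawn afresh at each iteration.

### C. Estimation of the normal vector

`CGBA` takes for $\mathbf G$ the projection on $\mathbf u^\perp$ of an estimate $\hat{\mathbf n}$ of the normal, built from $Q$ Gaussian probes. We let the radius of the probes tend to zero, so that they see only the tangent hyperplane. At a point lying on one facet, whose unit normal $\mathbf n$ points into $\mathcal O$, this gives

$$\hat{\mathbf n}\propto\sum_{l=1}^Q\operatorname{sign}(\mathbf n^\top\boldsymbol\zeta_l)\,\boldsymbol\zeta_l,\qquad\boldsymbol\zeta_l\sim\mathcal N(\mathbf 0,\mathbf I_D).\tag{2}$$

From now on, $m$ is a sufficiently large integer and

$$m^{12}\le D\le 2^m.\tag{3}$$

Our regions depend only on the first $8m+1$ coordinates, which we call *active*. The active part of $\mathbf x$ is denoted $\bar{\mathbf x}$.

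**Proposition 1.** *Let $Q\ge m^8$ and let $\mathbf u$ be a fixed unit vector. With probability at least $1-4^{-m}$, we have $\hat{\mathbf n}\propto\mathbf n+\boldsymbol\chi$, where*

$$\|\bar{\boldsymbol\chi}\|_\infty\le 6m^{-7/2},\qquad|\mathbf u^\top\boldsymbol\chi|\le 6m^{-7/2},\qquad\|\boldsymbol\chi\|\le4m^{-4}\sqrt D.$$

When $Q\ll D$, the estimate is nearly orthogonal to $\mathbf n$. Its active part is nevertheless almost parallel to $\mathbf n$. In the active coordinates, `CGBA` thus resembles a slap map.

## IV. A Trap for Noisy Slap Maps

### A. Construction

Fix $a=1/50$, $M=10^6$, and a sufficiently small absolute constant $\delta>0$. Set

$$\gamma=\frac\delta m,\quad\beta=\frac{a\gamma}{40Mm},\quad\psi=\delta\beta\gamma,\quad\kappa=\frac{\gamma}{6\sqrt m},\quad\ell_j=a^j.\tag{4}$$

Note that $\psi$ is of order $m^{-3}$.

Each level $j=1,\dots,m$ owns a position $\mathbf p_j\in\mathbb R^7$ and a *reserve* $r_j\in\mathbb R$. The last active coordinate is called $f$. The standard basis of $\mathbb R^7$ is written $\mathbf E_z,\mathbf E_q,\mathbf H_1,\mathbf H_2,\mathbf H_3,\mathbf C_1,\mathbf C_2$, and $z_j,q_j$ are the first two coordinates of $\mathbf p_j$. Define

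$$\mathbf A_s=\mathbf E_z+\mathbf H_s,\qquad\mathbf B_s=\mathbf E_z+\mathbf E_q+\mathbf H_s.$$

Put $\mathbf A^{(j)}=\mathbf A_1$ for $j<m$ and $\mathbf A^{(m)}=\mathbf A_3$. Let

$$F_j=\max_{j'>j}\max\big(\|\mathbf p_{j'}\|_\infty,\ |r_{j'}-M\ell_j|\big),\qquad F_m=0.$$

Level $j$ has two *walls*, the upper one carrying the minus sign:

$$\ell_j\pm z_j+\beta q_j+\gamma(r_j-F_j/2)\ge0.\tag{5}$$

For $j<m$, each wall stands for $16(m-j)$ linear constraints. Every level $j<m$ also has two *call* and two *return* constraints, indexed by $s=1,2$:

$$3\ell_j+(\mathbf C_s-\mathbf B_s)^\top\mathbf p_j+a\,\mathbf A^{(j+1)\top}\mathbf p_{j+1}+\gamma r_j\ge0,\tag{6}$$

$$(1+3a^2)\ell_j+(\mathbf A_{s+1}-\mathbf C_s)^\top\mathbf p_j-a\,\mathbf B_3^\top\mathbf p_{j+1}+\gamma r_j\ge0.\tag{7}$$

Let $\mathbf S$ be the point whose reserves equal $M$ and whose other coordinates vanish. Let $\mathbf e$ be the unit vector with value $m^{-1/2}$ on each reserve. Let $\mathbf w$ be the unit vector with $\mathbf p_1=\mathbf A_1/\sqrt6$ and $f=2/\sqrt6$. The *entrance* is the constraint

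$$(\mathbf w+\kappa\mathbf e)^\top(\mathbf x-\mathbf S)\ge0.\tag{8}$$

The trap $\mathcal T\subset\mathbb R^{8m+1}$ is defined by (5)–(8), that is, by $16m^2-12m-1$ linear constraints.

Each linear constraint in (5)–(7) has a gradient of norm between 1 and 3, a derivative at least $\gamma/(2\sqrt m)$ along $\mathbf e$, and a value between $\gamma M/2$ and 1 at $\mathbf S$. Its unit normal $\mathbf n$ and its hyperplane $\mathcal H$ therefore satisfy

$$\mathbf n^\top\mathbf e\ge\kappa,\qquad 2\gamma\le\operatorname{dist}(\mathbf S,\mathcal H)\le1.\tag{9}$$

### B. Behavior of the billiard

A *noisy step* from a boundary point $\mathbf x$ selects a tight constraint, with unit normal $\mathbf n$, and a continuous curve

$$t\mapsto\mathbf x+t(\mathbf n+\boldsymbol\xi(t)),\qquad 0\le t\le1,\qquad\|\boldsymbol\xi(t)\|_\infty\le\psi.\tag{10}$$

It stops at the first $t>0$ where the curve meets the boundary. We call this $t$ the length of the step. The constraint and the noise may be chosen adversarially.

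**Proposition 2.** *Start on the entrance facet of $\mathcal T$, within distance $\gamma$ of $\mathbf S$. Whatever the choices, the first $2^m$ noisy steps are well defined and cross the interior of $\mathcal T$. Their total length is $O(m^2)$, they keep $\|\mathbf x-\mathbf S\|_\infty=O(m)$, and $\mathbf e^\top\mathbf x$ stays above its initial value.*

The mechanism is as follows. The ball bounces between the two walls of level $j$ while $q_j$ slowly increases. We call this a *ribbon*. A call facet ends the ribbon and throws the ball onto the walls of level $j+1$. A return facet later brings it back. Each level calls the next one twice.

The difficulty is that one coarse step creates noise exponentially larger than the finest scale. The reserves solve half of this problem: they hold the fine facets away while a coarse level is running. The term $F_j$ solves the other half. It turns each ribbon into a subgradient descent on $F_j$, which erases the noise in the finer coordinates and brings their reserves to the current scale.

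## V. Comparison of `SurFree` and `CGBA`

We pad active vectors with zeros and pick a unit vector $\mathbf b$ with $\bar{\mathbf b}=\mathbf 0$. The instance is

$$\mathcal O=\{\mathbf x:\bar{\mathbf x}\in\mathcal T,\ \mathbf e^\top(\mathbf x-\mathbf S)\ge0\},\qquad\mathbf x_o=\mathbf S-m^{7/4}\mathbf e,\tag{11}$$

$$\mathbf x_a(0)=\mathbf S+\tfrac\gamma2(\mathbf e-\kappa\mathbf w)+m^{-7/4}\sqrt D\,\mathbf b.\tag{12}$$

Here $\mathbf x^*=\mathbf S$ and $d^\star=m^{7/4}$. Since $\kappa m^{7/4}>1$, (9) shows that $\mathcal O$ is front-facing. The point (12) lies on the entrance facet and on no other. It is the result of the usual binary search from any farther point of its ray. Its distortion satisfies

$$m^2d^\star\le m^{-7/4}\sqrt D\le d(0)\le2m^{-7/4}\sqrt D.\tag{13}$$

### A. About `SurFree`

**Proposition 3.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in[2^{-m},1/2]$, `SurFree` on (11)–(12) reaches $d(i)\le(1+\varepsilon)d^\star$ within $CD\log(1/\varepsilon)$ iterations, with probability at least $1-2\varepsilon$.*

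This is the order of magnitude given by [1, Prop. 4] for a hyperplane. Random directions spread their motion over all $D$ coordinates, so the active ones move too little to reach the facets (5)–(7).

### B. About `CGBA`

**Proposition 4.** *Run `CGBA` on (11)–(12) with any schedule $Q(i)\ge m^8$. With probability at least $1-2^{-m}$,*

$$d(2^m)\ge(1-m^{-2})\,d(0).$$

The first estimated gradient pushes the point deep into the adversarial region, where the trap is waiting. Every later estimate is accurate enough to keep it there. Together with (13), Props. 3 and 4 give the main result.

**Proposition 5.** *Under (3), there are a linear classifier on $\mathbb R^D$ with at most $16m^2$ classes, a target class, an input, and an initial adversarial example such that:*

- *for every $\varepsilon\in[2^{-m},1/2]$, `SurFree` reaches distortion $(1+\varepsilon)d^\star$ in $O(D\log(1/\varepsilon))$ iterations, with probability at least $1-2\varepsilon$;*
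- *for every schedule $Q(i)\ge m^8$, `CGBA` still has distortion at least $(m^2-1)d^\star$ after $2^m$ iterations, with probability at least $1-2^{-m}$.*

The bound counts iterations, so it holds even if estimation is free. The choice $m=\lfloor D^{1/12}\rfloor$ gives the statement of the abstract. The choice $m=\lceil\log_2^2D\rceil$ gives at least $D^{\log_2D}$ iterations with $Q$ of order $\log^{16}D$. Both fall in the regime $Q\ll D$ of [1]. An increasing schedule does not help once it starts above $m^8$.

### C. Random initialization

The starting point (12) was chosen for our purpose. The attack of [3] instead starts from the first adversarial point in a random direction. We take this direction Gaussian, and redraw it if its ray misses the region. Let $\mathbf n_0$ be the unit normal of the entrance, and consider

$$\mathcal O'=\{\mathbf x:\bar{\mathbf x}\in\mathcal T\},\qquad\mathbf x_o=\mathbf S-m^{-7/4}\mathbf n_0.\tag{14}$$

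**Proposition 6.** *Use this initialization on (14). Each of the following holds with probability tending to 1 as $m\to\infty$:*

- *the first $4^m$ iterations of `SurFree` are exactly those it would perform on the half-space (8);*
- *`CGBA` with $Q(i)\ge m^8$ satisfies $d(2^m)\ge(1-m^{-2})d(0)\ge(m^2-1)d^\star$.*

On this instance, `SurFree` sees precisely the hyperplane model of [1]. The region $\mathcal O'$ is not front-facing, however. Unlike Prop. 5, this statement relies on the search stopping at the first crossing, with no additional binary search towards $\mathbf x_o$.

## VI. Conclusions

The advantage of gradient estimation on a hyperplane does not extend to convex regions, or even to multi-class linear classifiers. The loss can be exponential in a power of the dimension, and it comes from the direction itself rather than from its cost.

These are asymptotic worst-case results with very large constants, and they make no prediction about trained networks. They assume an exact search and a vanishing probe radius, which matters because the trap has details of size $50^{-m}$. They do not cover the variant `CGBA-H` of [3]. Whether a constant budget $Q\ge2$ can cause a superpolynomial slowdown remains open.

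## References

[1] E. Gesny, E. Giboulot, and T. Furon, "When does gradient estimation improve black-box adversarial attacks?" in *IEEE WIFS*, 2024.

[2] T. Maho, T. Furon, and E. Le Merrer, "SurFree: a fast surrogate-free black-box attack," in *CVPR*, 2021.

[3] M. F. Reza, A. Rahmati, T. Wu, and H. Dai, "CGBA: Curvature-aware geometric black-box attack," in *ICCV*, 2023.

[4] P. Comesaña, L. Pérez-Freire, and F. Pérez-González, "Blind Newton sensitivity attack," *IEE Proc. on Information Security*, vol. 153, no. 3, 2006.

[5] J. Earl, "Tangential sensitivity analysis of watermarks using prior information," in *SPIE-IS&T Electronic Imaging*, vol. 6505, 2007.

[6] J. Chen, M. I. Jordan, and M. J. Wainwright, "HopSkipJumpAttack: A query-efficient decision-based attack," in *IEEE Symp. S&P*, 2020.

[7] A. Rahmati, S. Moosavi-Dezfooli, P. Frossard, and H. Dai, "GeoDA: a geometric framework for black-box adversarial attacks," in *CVPR*, 2020.

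[8] B. Nelson et al., "Query strategies for evading convex-inducing classifiers," *JMLR*, vol. 13, 2012.

[9] P. Sun, "Curvature dynamic black-box attack: revisiting adversarial robustness via dynamic curvature estimation," arXiv:2505.19194, 2025.

[10] E. H. Khine et al., "Source-conditioned latent geometric chords for query-efficient decision-based adversarial attacks," arXiv:2605.31219, 2026.

[11] P. Wolfe, "A method of conjugate subgradients for minimizing nondifferentiable functions," *Math. Programming Study*, vol. 3, 1975.

[12] E. S. Riis, M. J. Ehrhardt, G. R. W. Quispel, and C.-B. Schönlieb, "A geometric integration approach to nonsmooth, nonconvex optimisation," arXiv:1807.07554, 2018.

[13] S. S. Du et al., "Gradient descent can take exponential time to escape saddle points," in *NeurIPS*, 2017.

[14] R. Markarian, E. Pujals, and M. Sambarino, "Pinball billiards with dominated splitting," *Ergodic Theory Dynam. Systems*, vol. 30, 2010.

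[15] G. Del Magno, J. Lopes Dias, P. Duarte, and J. P. Gaivão, "Ergodicity of polygonal slap maps," arXiv:1312.1314, 2013.

[16] P. Duarte, J. P. Gaivão, and M. Soufi, "Hyperbolic billiards on polytopes with contracting reflection laws," arXiv:1602.00827, 2016.

[17] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, 1972.

## Proof of Proposition 1

The sum in (2) equals $A\mathbf n+\sqrt Q\,\boldsymbol\zeta$, where $A=\sum_l|\mathbf n^\top\boldsymbol\zeta_l|$ and $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf n\mathbf n^\top)$. Take $\boldsymbol\chi=\sqrt Q\,\boldsymbol\zeta/A$.

By Gaussian concentration, $A\ge Q/2$ and $\|\boldsymbol\zeta\|\le2\sqrt D$, except with probability $e^{-Q/25}+e^{-D/2}$. Each active coordinate of $\boldsymbol\zeta$, and also $\mathbf u^\top\boldsymbol\zeta$, exceeds $3\sqrt m$ in absolute value with probability at most $2e^{-9m/2}$. A union bound concludes. ∎

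## Proof of Proposition 2

In Steps 1–6, the constants in $O(\cdot)$ depend only on $a$ and $M$. We choose $\delta$ small and then $m$ large. From (4),

$$\gamma/\beta=40Mm/a,\qquad\gamma^2/\beta=O(\delta),\qquad\psi/\beta=\delta\gamma.$$

**The inductive statement.** Keep only the constraints (5)–(7) of levels $\ge j$. A *run of level $j$* starts from a feasible point on the upper wall of level $j$ such that

$$\begin{gathered}\|\mathbf p_j-\ell_j\mathbf A^{(j)}\|_\infty\le\delta\ell_j,\\ \|\mathbf p_{j'}\|_\infty\le3\gamma\ell_{j-1}\ \ (j'>j),\qquad|r_{j'}-M\ell_{j-1}|\le3\gamma\ell_{j-1}\ \ (j'\ge j).\end{gathered}\tag{15}$$

It ends when $q_j$ reaches $3\ell_j/2$. Write $\ell=\ell_j$, $\mathbf p=\mathbf p_j/\ell_j$ and $\mathbf p'=\mathbf p_{j+1}/\ell_{j+1}$. Let $z,q$ and $z',q'$ be the first two coordinates of $\mathbf p$ and $\mathbf p'$. We prove the following by downward induction on $j$. The bounds hold along the curves as well as at their endpoints.

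- **(R1)** The run has total length at most $4\ell/\beta$. It keeps $|r_j-M\ell_{j-1}|\le5\gamma\ell/\beta$, and all coordinates of levels $\ge j$ are at most $6\gamma\ell/\beta$ in absolute value.
- **(R2)** For $s=1$ and then $s=2$, it goes through ribbon $s$, call $s$, sub-run $s$ and return $s$. It finishes with ribbon 3. For $j=m$ there is only ribbon 3. The vector $\mathbf p$ stays within $O(\delta)$ of the positions in Table I. In a ribbon, the steps alternate between the walls, and each full crossing increases $q$ by $(2+O(\delta))\beta$.
- **(R3)** Once $q\ge1/2$ in ribbon 3, we have $F_j\le2\gamma\ell$, and at least $2^{m-j+1}$ steps have been completed.

TABLE I: Ideal phases of a run. The parameter $\lambda$ goes from 0 to 1.

| Phase | $\mathbf p$ | $\mathbf p'$ | Constraints that may be tight, with their ideal values |
|---|---|---|---|
| Ribbon $s$ | $\mathbf H_s+z\mathbf E_z+q\mathbf E_q$ | $\mathbf 0$ | walls: $1\pm z$; call $s$ (if $s\le2$): $2-z-q$ |
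| Call $s$ | $(1-\lambda)\mathbf B_s+\lambda\mathbf C_s$ | $\lambda\mathbf A^{(j+1)}$ | upper wall: $\lambda$; call $s$: $(4+2a^2)\lambda$; upper wall of level $j+1$: $1-\lambda$ |
| Sub-run $s$ | $\mathbf C_s$ | run of level $j+1$ | return $s$: $a^2(3-\mathbf B_3^\top\mathbf p')$; finer levels |
| Return $s$ | $(1-\lambda)\mathbf C_s+\lambda\mathbf A_{s+1}$ | $(1-\lambda)\mathbf B_3$ | return $s$: $(3+3a^2)\lambda$; upper wall of level $j+1$: $\lambda$; upper wall: $1-\lambda$ |

In the ribbons, $-1\le z\le1$ and $0\le q\le1$, except that $q$ goes up to $3/2$ in ribbon 3.

We follow the trajectory as long as (R1) holds. Step 6 recovers (R1) with strict inequalities, so it never fails. By (R1), the noise accumulated in any coordinate is at most $4\delta\gamma\ell$. We call it the *drift*.

**Step 1: constraints of levels $j$ and $j+1$.** By (R1), the terms of (5)–(7) containing $\beta$ or $\gamma$ are $O(\delta)\ell$. Their gradients are $O(\gamma)$. Dropping them and dividing by $\ell$ leaves the ideal values

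$$1\pm z,\qquad3+(\mathbf C_s-\mathbf B_s)^\top\mathbf p+a^2\mathbf A^{(j+1)\top}\mathbf p',\qquad1+(\mathbf A_{s+1}-\mathbf C_s)^\top\mathbf p+a^2(3-\mathbf B_3^\top\mathbf p').$$

Substituting the positions of Table I gives the listed values, and gives at least $a^2$ for every other constraint of level $j$. For the sub-runs, this uses (R2) at level $j+1$.

Outside the sub-runs, the ideal $\mathbf p'$ lies on $[\mathbf 0,\mathbf A^{(j+1)}]$ or $[\mathbf 0,\mathbf B_3]$, and Step 3 gives $\mathbf p_{j+2}=O(\gamma\ell)$. The same formulas at level $j+1$ then give at least $1-O(\gamma)$, except for its upper wall.

So within $O(\delta)$ of Table I, only the listed constraints of these two levels can be tight. A listed constraint whose ideal value increases along a step is left strictly, since its rate is perturbed by only $O(\gamma)$.

**Step 2: a ribbon erases the noise.** Let $\boldsymbol\Delta=(\mathbf p_{j'},\,r_{j'}-M\ell)_{j'>j}$, so that $F_j=\|\boldsymbol\Delta\|_\infty$. A step from a wall moves $z_j$ at speed $1+O(\gamma)$ and $q_j$ at speed $(1+O(\gamma))\beta$. The rest of $\mathbf p_j$ only drifts. A full crossing has length $(2+O(\delta))\ell$.

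A tight constraint of the wall corresponds to a coordinate of $\boldsymbol\Delta$ of largest absolute value. Up to noise, a crossing moves that coordinate towards zero by an amount in $[0.95\gamma\ell,1.05\gamma\ell]$, and leaves the other coordinates of $\boldsymbol\Delta$ fixed. This has two consequences:

- Up to drift, no coordinate of $\boldsymbol\Delta$ exceeds in absolute value the larger of $1.05\gamma\ell$ and its absolute value at any earlier bounce of the ribbon.
- While $F_j\ge1.05\gamma\ell$, each crossing decreases $\|\boldsymbol\Delta\|_1$ by at least $0.95\gamma\ell-24m\psi\ell\ge0.9\gamma\ell$.

At the start of ribbon 1, (15) gives $\|\boldsymbol\Delta\|_1\le2mM\ell/a=0.05\gamma\ell/\beta$. A later ribbon follows a sub-run that ended with $q'\ge1/2$ (Step 5). By (R1) at level $j+1$, the coordinate $r_{j+1}$ then contributes at most $5a\gamma\ell/\beta=0.1\gamma\ell/\beta$, up to drift. By (R2) and (R3) at level $j+1$, the other coordinates and the drift contribute at most $2mM\ell/a$. In all cases $\|\boldsymbol\Delta\|_1\le0.15\gamma\ell/\beta$.

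There are $(1/4+O(\delta))/\beta$ crossings before $q$ reaches $1/2$, and $0.9/4>0.15$. So $F_j$ falls below $1.05\gamma\ell$ before that time. Hence

$$F_j\le2\gamma\ell\quad\text{in every ribbon, once }q\ge1/2.\tag{16}$$

**Step 3: deeper facets stay away.** Put $E=7\gamma\ell/a$. Outside the sub-runs, for $j',j''\ge j+2$, we claim that

$$\|\mathbf p_{j'}\|_\infty\le E,\qquad|r_{j'}-r_{j''}|\le E,\qquad r_{j'}\ge Ma\ell/2.\tag{17}$$

These bounds hold with a margin of at least $\gamma\ell/a$ at the start of the run, by (15). They hold with the same margin after each sub-run, by (R3) at level $j+1$. Calls and returns change these coordinates only by drift.

In a ribbon, the first bound follows from Step 2. A reserve is lowered only if it is the largest one and is at least $M\ell$. It is raised only if it is the smallest one. Apart from drift, the spread of the reserves thus never exceeds the larger of its initial value and $1.05\gamma\ell$, and no reserve is lowered below $(M-1.05\gamma)\ell$. This proves (17).

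Since $M\ell_{j'}\le Ma\ell/2$, (17) gives $F_{j'}\le r_{j'}+E$. Every constraint of level $j'\ge j+2$ therefore has value at least

$$\gamma r_{j'}/2-5E\ge\gamma\ell\,(Ma/4-35/a)>0.\tag{18}$$

**Step 4: the call.** Consider ribbon $s\le2$. It starts with $\mathbf p=\mathbf A_s+O(\delta)$ and $\mathbf p'=O(\delta)$, and Step 2 keeps $\mathbf p'=O(\delta)$. At every contact with the upper wall, feasibility of call $s$ forces $q\le1+O(\delta)$. Since $q$ grows by $O(\beta)$ between such contacts, the trajectory takes a step from the call facet while $q\le1+O(\delta)$. If both facets are tight and the wall is selected, the ribbon simply continues.

On the call facet, $z+q=2+O(\delta)$. Hence $\mathbf p=\mathbf B_s+O(\delta)$, and (16) applies. The gradient of (6) directs the next step along the call row of Table I. By Steps 1 and 3, this step ends on the upper wall of level $j+1$, with $\mathbf p=\mathbf C_s+O(\delta)$.

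By (16), along this step the small terms of that wall are $O(\gamma\ell)$, and $\mathbf p'$ is within $O(\gamma)$ of a multiple of $\mathbf A^{(j+1)}$. Thus $\mathbf p'=\mathbf A^{(j+1)}+O(\gamma)$ on arrival, and this error is below $\delta$ for large $m$. The remaining coordinates of $\boldsymbol\Delta$ have only drifted, so they are at most $3\gamma\ell$ in absolute value. This is (15) for level $j+1$.

**Step 5: the sub-run and the return.** The induction hypothesis now applies until a step is taken from a facet of level $j$. The normals of finer levels do not involve $\mathbf p_j$ or $r_j$, so these only drift. By Step 1, the only facet of level $j$ that can be met is return $s$.

Table I at level $j+1$ shows that $\mathbf B_3^\top\mathbf p'\le2+O(\delta)$ before its ribbon 3. The return facet is out of reach during that time. In ribbon 3, its ideal value is $a^2(2-z'-q')$. The argument of Step 4 shows that a step is taken from it when $\mathbf p'=\mathbf B_3+O(\delta)$. This happens with $1/2<q'<3/2$, so (R3) holds at level $j+1$.

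The gradient of (7) directs this step along the return row of Table I. By Steps 1 and 3, it ends on the upper wall of level $j$, with $\mathbf p=\mathbf A_{s+1}+O(\delta)$ and $\mathbf p'=O(\delta)$. Ribbon $s+1$ starts there. In ribbon 3 only the walls can be tight, so it lasts until $q=3/2$.

**Step 6: closing the induction.** The constant in (R2) does not grow with the number of levels. Indeed, the error on $\mathbf p$ comes from (15), from drift, and from the places where the ribbons, calls and returns stop. These places are determined by the small terms bounded in (R1), and by $\mathbf p'$ only when (16) controls it. The constant of level $j+1$ enters only inequalities with a fixed margin, which hold once $\delta$ is small.

The ribbons have total length at most $(3.5+O(\delta))\ell/\beta$. The sub-runs add at most $8a\ell/\beta=0.16\ell/\beta$, and the four other steps add $O(\ell)$. The total is strictly below $4\ell/\beta$.

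Up to drift, $r_j$ increases at speed at most $\gamma$, which gives its bounds strictly. The finer coordinates are bounded by (15), by Step 2, and by (R1) at level $j+1$. They stay below $\gamma\ell/\beta$. This recovers (R1).

Finally, (R3) follows from (16) and the two sub-runs. For $j=m$, the run is a single ribbon with $F_m=0$, and more than two steps precede $q=1/2$.

**Step 7: the entrance.** Along the first step, every coordinate other than $\mathbf p_1$ and $f$ stays within $2\gamma$ of its value at $\mathbf S$. The estimate leading to (18), with $E=4\gamma$ and $r_{j'}\ge M/2$, excludes all levels $j'\ge2$. The vector $\mathbf p_1$ moves along $\mathbf A_1$. As in Step 4, the step ends on the upper wall of level 1, with (15) satisfied and $f=2\ell_1+O(\gamma)$.

Every unit normal of $\mathcal T$ satisfies $\mathbf n^\top\mathbf e\ge\kappa/2>\psi\sqrt m$. So along each step, $\mathbf e^\top\mathbf x$ stays above its value at the start of that step. During the run of level 1, $f$ only drifts and $\mathbf A_1^\top\mathbf p_1\ge-(1+O(\delta))\ell_1$. Constraint (8) therefore remains strict. Properties (R1) and (R3) at level 1 give the proposition. ∎

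## Proof of Proposition 3

Put $h=\mathbf e^\top(\mathbf x-\mathbf x_o)$ and $w=\mathbf w^\top(\mathbf x-\mathbf x_o)$. We first run `SurFree` on the front-facing wedge

$$\mathcal W=\{h\ge d^\star,\ \ w+\kappa(h-d^\star)\ge0\}\supset\mathcal O.$$

**Rate on the wedge.** Let $\mathbf x_a\ne\mathbf x^*$ be a boundary point. Set $\rho^2=1-(d^\star/d)^2$ and $\cos\theta=\mathbf e^\top\mathbf u$. Let $\mathbf v_1$ be the normalized projection of $\mathbf e$ on $\mathbf u^\perp$. Write the projection of $\mathbf w$ on $\mathbf u^\perp$ as $\lambda_1\mathbf v_1+\lambda_2\mathbf v_2$, where $\mathbf v_2$ is a unit vector orthogonal to $\mathbf u$ and $\mathbf v_1$, and $\lambda_2\ge0$. Then $\lambda_1=-(w/d)\cot\theta$.

With probability bounded below by an absolute constant, both $\alpha_1=\mathbf v^\top\mathbf v_1$ and $\alpha_2=\mathbf v^\top\mathbf v_2$ are at least $D^{-1/2}$. On this event, take $\mathbf G=d\mathbf v$ in (1), so that $\mu=1$, and take $\sigma=\rho d/(2d^\star\sqrt D)$. The point $\mathbf x(\sigma)$ lies in $\mathcal W$ if and only if

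$$I_1:=h-d^\star+d\sigma\alpha_1\sin\theta-d^\star\sigma^2\ge0,\qquad I_2:=w+d\sigma(\lambda_1\alpha_1+\lambda_2\alpha_2)+\kappa I_1\ge0.$$

If $\sin\theta\ge\rho/2$, then $d\alpha_1\sin\theta\ge d^\star\sigma$, so $I_1\ge0$. Otherwise $h^2-d^{\star2}=d^2(\rho^2-\sin^2\theta)\ge3\rho^2d^2/4$. Then $h-d^\star\ge3\rho^2d/8\ge d^\star\sigma^2$, because $d\le Dd^\star$. Again $I_1\ge0$.

For $I_2$ there are two cases.

- If $h=d^\star$, then $w\ge0$ and $\sigma=\tan\theta/(2\sqrt D)$. Hence $w+d\sigma\lambda_1\alpha_1=w(1-\sigma\alpha_1\cot\theta)\ge0$, and $I_2\ge0$.
- Otherwise $w=-\kappa(h-d^\star)<0$. Then $\lambda_1\ge0$ and $\lambda_1^2+\lambda_2^2\ge1-\kappa^2$. Hence $I_2\ge d\sigma/(2\sqrt D)-\kappa d^\star\sigma^2\ge0$.

On this event, the iteration decreases $\rho^2$ by at least $(d^\star\sigma/d)^2=\rho^2/(4D)$. Thus $\mathbb E[\rho^2(i)]\le e^{-ci/D}$ for an absolute $c>0$. By Markov's inequality, $\rho^2(i)\le\varepsilon$ with probability at least $1-\varepsilon$ at $i=\lceil(2/c)D\log(1/\varepsilon)\rceil$. This implies $d(i)\le(1+\varepsilon)d^\star$. By (3), this index is at most $4^m$.

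**The trap is not reached.** It remains to show that, with probability at least $1-2^{-m}$, the first $4^m$ iterates on $\mathcal W$ lie in $\mathcal O$. Both regions are front-facing, so the two runs then coincide.

We use standard concentration on the sphere. A uniform unit vector of a subspace of dimension at least $D-3$ has an active part of norm at most $C'\sqrt{m/D}$, except with probability $100^{-m}$, for an absolute constant $C'$. Put

$$\omega=C'd(0)\sqrt{m/D}=O(m^{-5/4}),$$

so that $\omega\le\gamma/10$. We require three families of events up to time $4^m$.

1. For each $i$, $d(0)\|\bar{\mathbf v}(i)\|\le\omega$.
2. For each $i$, the part of $\bar{\mathbf x}_a(i)-\mathbf S$ orthogonal to $\mathbf e$ and $\mathbf w$ has norm at most $\omega$. The concentration bound applies because the law of the run is invariant under the rotations about $\mathbf x_o$ that fix $\mathbf e,\mathbf w,\mathbf b$.
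3. For each $i_0$ with $h(i_0)=d^\star$, continue an auxiliary run from $\mathbf x_a(i_0)$ on the half-space $\{h\ge d^\star\}$, with the same random numbers. We require that it keeps $w\le|w(i_0)|+\omega$.

To justify the third family, decompose an auxiliary iterate minus $\mathbf x_o$ as $d^\star\mathbf e+\lambda(\mathbf x_a(i_0)-\mathbf S)$ plus an orthogonal remainder. The distortion decreases, so $|\lambda|\le1$. The remainder has a rotation-invariant law and norm at most $d(0)$, so the concentration bound applies to it.

There are $O(16^m)$ events in all, and they hold together with probability at least $1-2^{-m}$. Assume that they do.

By (1) and the first family, $w(i+1)\le\max(w(i),0)+\omega$. Suppose that $w(i)\ge\omega$. Then $h(i)=d^\star$, and the half-space step has $|\sigma|=d|\mathbf e^\top\mathbf v|/d^\star\le1$. It ends with $w\ge0$, so it is also the step on $\mathcal W$.

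Any stretch of iterates with $w\ge\omega$ thus starts with $w\le2\omega$ and coincides with an auxiliary run. By the third family, $w(i)\le3\omega\le\gamma$ at all times. Also $w\ge-\kappa(h-d^\star)$ in $\mathcal W$. By (9) and the second family, the signed distance from $\mathbf x_a(i)$ to each hyperplane of (5)–(7) is at least

$$2\gamma+\kappa(h-d^\star)-\max\big(\gamma,\kappa(h-d^\star)\big)-\omega>0.$$

Hence $\mathbf x_a(i)\in\mathcal O$. ∎

## Proof of Propositions 4 and 5

We use only that the start satisfies the hypothesis of Prop. 2, and that

$$\|\mathbf S-\mathbf x_o\|\le m^{7/4},\qquad\|\mathbf S-\mathbf x_o\|_\infty\le m^{5/4},\qquad d(0)\ge m^{-9/5}\sqrt D.\tag{19}$$

Almost surely, each iterate lies on a single facet, so (2) applies. Indeed, two distinct hyperplanes meet the sphere with diameter $[\mathbf x_o,\mathbf x_a]$ in a common set of dimension at most $D-3$. The direction of $\mathbf G$ has a density on a sphere of dimension $D-2$.

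With probability at least $1-2^m4^{-m}$, the conclusion of Prop. 1 holds at each of the first $2^m$ iterations. On this event, we show by induction that the active parts of the iterations are noisy steps, and that $d(i)\ge d(0)/2$.

Suppose this is true up to the current point $\mathbf x_a$. By Prop. 2 and (19),

$$\|\bar{\mathbf x}_a-\bar{\mathbf x}_o\|_\infty\le2m^{5/4},\qquad\|\bar{\mathbf x}_a-\bar{\mathbf x}_o\|\le2m^{7/4}.$$

Since $D\ge m^{12}$, this gives $\|\bar{\mathbf u}\|\le m^{-2}$. Take

$$\mathbf G=\mathbf n+\boldsymbol\chi-\big(\mathbf u^\top(\mathbf n+\boldsymbol\chi)\big)\mathbf u.$$

We have $|\mathbf u^\top\mathbf n|\le\|\bar{\mathbf u}\|$, so Prop. 1 yields

$$\|\bar{\mathbf G}-\mathbf n\|_\infty=O(m^{-7/2}),\qquad\|\mathbf G\|\le5m^{-4}\sqrt D,\qquad\mu\le100\,m^{-22/5}.$$

Equation (1) can be rewritten as

$$\mathbf x(\sigma)=\mathbf x_a+t\big(\mathbf G-\mu\sigma(\mathbf x_a-\mathbf x_o)\big),\qquad t=\frac{\sigma}{1+\mu\sigma^2}.$$

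For $0\le\sigma\le2$, the parameter $t$ is increasing, covers $[0,1]$, and satisfies $\sigma\le2t$. The active part of the circle thus has the form (10), with

$$\|\boldsymbol\xi(t)\|_\infty=O(m^{-7/2})+O(m^{-22/5+5/4})=O(m^{-63/20})\le\psi.$$

By Prop. 2, $\mathbf e^\top\mathbf x$ stays above its initial value, so the additional facet in (11) is never met. The iteration is therefore a noisy step of $\mathcal T$.

Each iteration multiplies the distortion by $(1+\mu\sigma^2)^{-1/2}\ge1-2\mu t$. The lengths $t$ sum to $O(m^2)$. Hence

$$d(i)\ge\big(1-O(m^{-12/5})\big)d(0)\ge(1-m^{-2})\,d(0)$$

for all $i\le2^m$. This closes the induction and proves Prop. 4.

The region (11) has $16m^2-12m$ constraints, so it is a class of a linear classifier with at most $16m^2$ classes. Proposition 5 now follows from Props. 3 and 4 and from (13). ∎

## Proof of Proposition 6

Here $\mathbf x^*=\mathbf S$ and $d^\star=m^{-7/4}$. Let $\boldsymbol\Theta\sim\mathcal N(\mathbf 0,\mathbf I_D)$ be the initial direction, and $\Theta_0=\mathbf n_0^\top\boldsymbol\Theta$. The ray can meet $\mathcal O'$ only if $\Theta_0>0$. Given this condition, with probability $1-o(1)$,

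$$m^{-1/20}\le\Theta_0\le\tfrac12m^{1/20},\qquad\|\bar{\boldsymbol\Theta}\|\le4\sqrt m,\qquad\tfrac12\sqrt D\le\|\boldsymbol\Theta\|\le2\sqrt D.$$

The ray then crosses the entrance hyperplane at $\mathbf x_o+d^\star\boldsymbol\Theta/\Theta_0$, whose active part is within $4m^{-6/5}\le\gamma$ of $\mathbf S$. By (9), this point is adversarial, so it is $\mathbf x_a(0)$. Moreover,

$$m^2d^\star\le m^{-9/5}\sqrt D\le d(0)\le2m^{-17/10}\sqrt D.$$

Conditions (19) hold, and the proof of Prop. 4 gives the claim about `CGBA`.

Now run `SurFree` on the half-space (8) with the same initialization. Its law is invariant under the rotations about $\mathbf x_o$ that fix $\mathbf n_0$. Apply the concentration bound from the proof of Prop. 3, with a union bound over $i\le4^m$. With probability $1-o(1)$, both $\|\bar{\mathbf x}_a(i)-\mathbf S\|$ and $d(0)\|\bar{\mathbf v}(i)\|$ are always at most

$$C'd(0)\sqrt{m/D}=O(m^{-6/5}).$$

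By (1), the active part of every search circle then lies entirely within distance $\gamma$ of $\mathbf S$. By (9), $\mathcal O'$ and the half-space (8) agree on all these circles, so the two runs coincide. ∎
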